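\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{proofclaim}{\noindent{\em Proof of the claim.}}{\hfill$\diamond$\medskip}
\newcommand{\HBM}{\textsc{HBM}}
\newcommand{\Move}{\textsc{Move}}
\newcommand{\Meet}{\textsc{Meet}}

\begin{document}

\title{Handshakes Instead of Counters: Delay-Proof Multiagent Path Finding on Undirected Graphs with Polylogarithmic Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A schedule for \textsc{Multiagent Path Finding} can end in a collision or a deadlock once agents are delayed. The known ways of executing an arbitrary schedule under an unknown number of delays use long-range messages or memory installed on the vertices. We show that on undirected graphs neither is needed.

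Every schedule of makespan $\ell$ for $n$ agents can be compiled, offline and in expected polynomial time, into lists of two kinds of instructions: cross an edge, and exchange a pulse with the agent on an adjacent vertex. If malfunctions occur in $k$ turns, the agents halt on their targets within $O(\ell\log^2\ell\,\log^5 n)+k$ turns. On grid maps with arbitrary obstacles the bound is $O(\ell\log^6\ell)+k$. The agents use no marks, clocks or identifiers, and no bound on $k$. Their only other interaction is that an agent driving directly behind another one stops when that one stops.

We also show that the slowdown cannot be constant for deterministic protocols of constant range that use no marks and, like ours, fix the order of the visits to each vertex. On some very large graphs of maximum degree four, such protocols need $\Omega(\ell\log\ell)$ turns even if no agent malfunctions.
\end{abstract}

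\section{Introduction}

In \textsc{Multiagent Path Finding} (\textsc{MAPF}), agents must travel through a graph to their targets without colliding. A solution is a timetable, and its safety depends on everybody keeping time. Suppose that agent $a$ is due at a junction long after agent $b$, and finds the junction empty. Either $b$ has passed, or $b$ is late. If $a$ guesses wrongly, it may block $b$ for good.

Fioravantes, Knop, Melissinos and Opler~\cite{FKMO} ask how agents can cope with this locally when an adversary causes $k$ one-turn malfunctions. For $k=1$ they give a protocol in which agents inspect only their surroundings. They point out that its extension to larger $k$ calls for inspecting a neighborhood of radius $k$, and can break if there is one more malfunction than anticipated. They therefore put a counter on every vertex. With counters, a schedule of makespan $\ell$ is completed in $\ell+k$ turns for every $k$.

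This leaves open what agents can do by themselves. Can agents that perceive only their neighbors, and cannot write on the network, execute every schedule efficiently under any number of malfunctions? They would have to carry all information in person. The messengers would obstruct each other, could be delayed as well, and would need the very coordination that they are meant to provide.

\subsection{Our Results}

We answer the question positively for all undirected graphs, and we show that the answer has a price.

We start with the price. No deterministic protocol of constant range without marks can guarantee makespan $\ell+k$ (Example~\ref{ex:y}). Call a protocol \emph{rigid} if the order in which agents first reach each vertex does not depend on the malfunctions. The counter protocol and the standard execution policies of~\cite{MaKK17,Hoenig19} are rigid. In Theorem~\ref{thm:lower} we prove that rigid deterministic protocols of constant range without marks need $\Omega(\ell\log\ell)$ turns on some instances, already when nothing goes wrong. This holds even with a global clock, messages of any size and freely chosen routes.

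We then introduce the \textsc{Handshake Before Moving} (\HBM) protocol. Each agent works through a fixed list of moves and of handshakes with adjacent agents. A handshake carries no data. Our main result, Theorem~\ref{thm:main}, is that every feasible schedule can be compiled into such lists with makespan at most
\[
O(\ell\log^2\ell\,\log^5 n)+k \quad\text{in general,}\qquad O(\ell\log^6\ell)+k\quad\text{on subgraphs of the square grid.}
\]
The compilation is central, but the execution is fully local. The coefficient of $k$ is one, and a turn in which many agents malfunction counts only once. There is no assumption on density or on free parking space. As in~\cite{FKMO}, an agent may enter a vertex that is being vacated, and it stays put if the occupant does. The detours that we add use this for lines of at most three agents.

Finally, the authors of~\cite{FKMO} ask about random malfunctions. Suppose that each agent fails independently with constant probability in each turn, and that the schedule moves only boundedly many agents nose to tail. Then the same lists lose only a constant factor and an additive $O(\log n)$, with high probability (Corollary~\ref{cor:random}).

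Our upper and lower bounds do not match. The powers of the logarithm differ, and the instances of Theorem~\ref{thm:lower} are at least exponentially large in $\ell$.

\subsection{Related Work}

The usual way to absorb delays is to preserve the planned order of visits at each vertex~\cite{Cap16,MaKK17,Hoenig19}. These methods let an agent learn the progress of the agents it depends on, however far away they are. Robust plans~\cite{Atzmon20} need no communication, but tolerate only a number of delays fixed in advance. Sahin and Ozay~\cite{SO20} attach tokens to shared vertices, following the drinking philosophers of Chandy and Misra~\cite{CM84}. They require a channel between any two agents whose paths intersect. Our analysis also uses such tokens, and the difficulty is that ours pass only between adjacent agents.

Closest in aim is time-independent planning. Okumura, Tamura and D\'efago~\cite{OTD21} give an online local algorithm under which, on biconnected graphs with a free vertex, every agent visits its target at some time. They leave open how to have all agents on their targets together. Okumura et al.~\cite{OBTD22} look offline for paths that work under every timing. Such paths need not exist, and finding them is NP-hard. Theorem~\ref{thm:main} shows that, once handshakes are allowed, every solvable undirected instance has an offline solution that works under every timing.

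Our compiler can be seen as a synchronizer~\cite{Awerbuch85} for a network whose links exist only when agents drive up to each other. It uses the doubling idea from the freeze-tag problem~\cite{Arkin06}, Bennett's idea of cleaning up by running a process backwards~\cite{Bennett73}, ball carving~\cite{Awerbuch85,LS93}, and the cluster aggregation theorem of Busch et al.~\cite{Busch23}. The lower bound combines a causality argument in the tradition of~\cite{Lamport78} with a dimension count.

\section{Preliminaries}

Let $G=(V,E)$ be an undirected graph and $A$ a set of $n$ agents. A \emph{placement} is an injective map $A\to V$. A \emph{feasible schedule} of length $\ell$ is a sequence $\sigma=(s_0,\dots,s_\ell)$ of placements in which every agent stays put or crosses one edge per turn, and no two agents swap places. Turn $t$ leads from time $t-1$ to time $t$. The placement $s_\ell$ gives the targets.

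The agents that move in one turn split into \emph{convoys}. A convoy is a sequence $a_1,\dots,a_p$ in which $a_{i+1}$, the \emph{follower} of $a_i$, enters the vertex that $a_i$ leaves. In an \emph{open} convoy the \emph{head} $a_1$ enters an empty vertex, and $p=1$ is allowed. In a \emph{closed} convoy $p\ge3$ and $a_1$ is the follower of $a_p$.

In each turn an adversary chooses a set of agents that \emph{malfunction}. These do nothing in that turn. A turn is \emph{faulty} if the set is not empty, and $k$ denotes the number of faulty turns. Thus $k$ is at most the number of malfunctions as counted in~\cite{FKMO}.

In a \emph{protocol of range $r$}, each agent has a state of unrestricted size that includes its name and position. The state at time $t+1$ of a functioning agent is determined by $t$, by the states at time $t$ of the agents within distance $r$ of it, and by which of these malfunction in turn $t+1$. An agent crosses at most one edge per turn. The initial states and the rule may depend on $G$ and $\sigma$ in any way. Nothing is stored on the vertices. In every run with finite $k$, the agents must avoid collisions and swaps and eventually stay on their targets. The time from which they all stay there is the \emph{makespan} of the run. The protocol is \emph{rigid} if, at every vertex, the agents make their first visits in the same order in all these runs.

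The radius and diameter of a vertex set are measured in the subgraph that it induces. Logarithms are binary, and inside $O(\cdot)$ we read $\log x$ as $\max\{1,\log x\}$.

\section{No Marks}

We first check that the guarantee $\ell+k$ is lost together with the counters.

\begin{example}[A multiplicative loss]\label{ex:y}
Let $q>2r$ be a multiple of $4$, and join three paths of lengths $q$, $2q$ and $9q$ at a vertex $v$. Agent $b$ travels from the end of the first path to the end of the third. Agent $a$ travels from the end of the second path to the vertex at distance $8q$ from $v$ on the third. Moving without pause gives a feasible schedule with $\ell=10q$, in which the agents are always at least $q$ apart.

Suppose that a protocol of range $r$ guarantees makespan $\frac{41}{40}\ell+k$. Without malfunctions, each agent must stay within distance $q/4$ of its scheduled position. So $a$ sees neither $b$ nor the start of $b$. Now let $b$ malfunction in the first $k=\frac{41}{40}\ell$ turns. Agent $a$ behaves as before and is on its target at time $k$. It must return to $v$ before $b$ can make its way down the third path. This takes at least $8q+9q>\frac{41}{40}\ell$ further turns, a contradiction.
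\end{example}

For rigid protocols, no constant factor is enough.

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is $c_r>0$ such that the following holds for all sufficiently large even $\ell$. There is a graph of maximum degree $4$ with a feasible schedule of length $\ell$, all of whose convoys are single agents, for which every rigid protocol of range $r$ has makespan at least $c_r\,\ell\log\ell$ in the run without malfunctions.
\end{theorem}

\begin{proof}
We take many routes that cross at random. At each crossing, the second agent must be linked to the first by a chain of encounters. These chains give linearly independent sets of edges. In a short period, however, the agents explore a subgraph with few cycles, so they cannot produce independent sets quickly.

\paragraph{The construction.}
Let $\ell=2m+4$ be large in terms of $r$, let $\nu$ be large in terms of $m$, and put $M=\nu m$. Take two independent uniformly random orderings of $[M]$, a red one and a blue one. Cut each into $\nu$ blocks of $m$ consecutive elements, and make each block a path. Extend each path by two new vertices at its beginning and one at its end, and call the result a \emph{line}. Let $G$ be the union of the $2\nu$ lines. Parallel edges make no difference to the agents; we keep them in the analysis as cycles of length two.

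Each line has one agent, which must travel from its beginning to its end. The red agents do so in the first $m+2$ turns and the blue agents in the next $m+2$. Put
\[
\tau=\lceil\sqrt m\,\rceil,\qquad w=2\nu(\tau+1)5^{r+1},\qquad \rho=(r+4)\lceil m\log m\rceil .
\]
As $m$ is large, $2w/M\le m^{-1/3}$. Call $v\in[M]$ \emph{good} if the ball of radius $\rho$ around $v$ induces a tree.

\begin{claim}\label{cl:random}
The orderings can be chosen so that at least $M/2$ vertices are good, and the cycle space of $G[W]$ has dimension at most $20w/\log m$ whenever $|W|\le w$.
\end{claim}

\begin{proofclaim}
All cycles lie inside $[M]$. Orient the edges along the orderings. Any $j\le M/2$ prescribed colored, oriented edges are all present with probability at most $(M-j)^{-j}\le(2/M)^j$. So the expected number of cycles of length $j$ is at most $M^j4^j(2/M)^j=8^j$. With probability tending to $1$ as $\nu\to\infty$, there are at most $\sqrt\nu$ cycles of length at most $2\rho+1$. The ball around a vertex that is not good contains such a cycle, so at most $5^\rho\sqrt\nu\le M/2$ vertices of $[M]$ are not good.

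Let $\varepsilon=18/\log m$ and $1\le u\le w$. An edge is specified by its tail, its color and its head, and no two edges share tail and color. Hence the probability that some $u$ vertices of $[M]$ span $j=u+\lceil\varepsilon w\rceil$ edges is zero if $j>2u$, and otherwise at most
\[
\binom Mu 4^u\Big(\frac{2u}{M}\Big)^{j}\le(8e)^u\Big(\frac{2w}{M}\Big)^{\varepsilon w}\le(8e)^w2^{-6w}\le2^{-w}.
\]
The sum over $u$ tends to $0$. Fix orderings with few short cycles and no such set.

Given $W$, let $U$ be the union of the components of $G[W\cap[M]]$ that contain a cycle. At most $w/\log m$ of them have more than $\log m$ vertices, and at most $\sqrt\nu$ are smaller. The dimension in question is $|E(G[U])|-|U|$ plus the number of these components. It is at most $19w/\log m+\sqrt\nu\le20w/\log m$.
\end{proofclaim}

\paragraph{Contact vectors.}
Consider the run without malfunctions of a rigid protocol of range $r$. Let $T$ be its makespan; we may assume $T\le m\log m$. Write $p_x(t)$ for the position of agent $x$ at time $t$. We regard walks as vectors in $\mathbb F_2^E$, and write $\omega_x(t)$ for the walk of $x$ up to time $t$. The \emph{boundary} of a vector is its set of vertices of odd degree.

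For distinct agents $x,y$ and $t\le T$ we define \emph{contact vectors} of two kinds. In both, $\gamma$ is a shortest path between the two vertices in the condition.
\begin{itemize}
\item If $d(p_x(t),p_y(t))\le r$, take $\omega_x(t)+\gamma+\omega_y(t)$.
\item If $d(p_x(t),p_y(0))\le r+1$, take $\omega_x(t)+\gamma$.
\end{itemize}
Both have boundary $\{p_x(0),p_y(0)\}$. Let $Z$ be the span of all contact vectors.

\begin{claim}\label{cl:large}
$\dim Z\ge M/2$.
\end{claim}

\begin{proofclaim}
For a good vertex $v$, let $\pi_v$ be the sum of the initial segments, up to $v$, of the two lines through $v$. These vectors are linearly independent. Indeed, in a nonempty sum of them, pick a red line containing one of the chosen vertices, and take the last chosen vertex on it. The red edge entering this vertex occurs exactly once. It remains to prove $\pi_v\in Z$.

The ball of radius $\rho$ around $v$ is a tree. It contains both lines through $v$ and the entire walks of their two agents. So both agents visit $v$. Let $b$ be the one that arrives first. Let $a$ be the other, and let $\theta$ be the time of its first arrival.

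Put $\varphi(a)=\theta$, and $\varphi(y)=0$ for all other agents. As long as possible, apply one of the following rules to agents $x,y$ and a time $t$ with $\varphi(y)<t<\varphi(x)$:
\begin{enumerate}
\item if $d(p_x(t),p_y(t))\le r$, raise $\varphi(y)$ to $t$;
\item if $d(p_x(t),p_y(\varphi(y)))\le r+1$, raise $\varphi(y)$ by one.
\end{enumerate}
The process stops, as no value exceeds $\theta$. Call $y$ \emph{active} if $\varphi(y)>0$. Throughout the process, every active $y$ satisfies
\begin{equation}\label{eq:cone}
d(v,p_y(t'))\le(r+3)(\theta-t')\qquad\text{for all }t'\le\varphi(y).
\end{equation}
It is enough to check this for $t'=\varphi(y)$. After either rule, $\varphi(y)\le t$ and $p_y(\varphi(y))$ is within distance $r+3$ of $p_x(t+1)$. So the bound for $y$ follows from the bound for $x$ at time $t+1$.

Now consider a second run, in which each agent $y$ malfunctions exactly in the turns $\varphi(y)+2,\dots,\theta$. We show by induction on $t$ that each agent $x$ with $\varphi(x)\ge t$ has the same state at time $t$ in both runs. Let $\varphi(x)\ge t+1$. An agent $y$ with $\varphi(y)\ge t$ has the same state at time $t$ in both runs, and functions in turn $t+1$. An agent $y$ with $\varphi(y)<t$ is at $p_y(t)$ in the first run, and within distance one of $p_y(\varphi(y))$ in the second. As neither rule applies, it is out of the range of $x$ in both. Hence $x$ makes the same transition.

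In particular, $a$ reaches $v$ at time $\theta$ in the second run. If $b$ were not active, it would have made at most one move by then and would not have reached $v$. This contradicts rigidity, so $b$ is active.

Whenever an agent $y$ becomes active, the rule used gives a contact vector between $y$ and an agent that is already active. By~\eqref{eq:cone}, this vector is supported in the ball around $v$. Summing along the chain of activations from $a$ to $b$ gives a vector of $Z$ that is supported in the ball and has boundary $\{p_a(0),p_b(0)\}$. An edge set in a tree is determined by its boundary, so this vector is $\pi_v$.
\end{proofclaim}

\paragraph{Counting dimensions.}
Split the times $0,\dots,T$ into at most $T/\tau+1$ windows of at most $\tau$ consecutive times. Fix a window with first time $t_0$. Let $W$ consist of the vertices within distance $r+1$ of a starting vertex or of a vertex occupied during the window. Then $|W|\le w$.

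Modulo the $2\nu$ vectors $\omega_x(t_0)$, each contact vector of the window is an edge set of $G[W]$ whose boundary lies among the at most $4\nu$ vertices $p_x(0)$ and $p_x(t_0)$. The kernel of the boundary map is the cycle space. By Claim~\ref{cl:random}, the window therefore contributes at most $6\nu+20w/\log m$ to $\dim Z$. This is at most $C_r\nu\tau/\log m$ for a constant $C_r$. Claim~\ref{cl:large} now gives
\[
\frac{\nu m}{2}\le\Big(\frac T\tau+1\Big)\frac{C_r\nu\tau}{\log m},
\]
that is, $T\ge m\log m/(2C_r)-\tau$.
\end{proof}

\section{Handshake Before Moving}

\paragraph{The \HBM{} protocol.}
Each agent has a finite list of instructions $\Meet(e)$ and $\Move(e)$, where $e$ is an edge at the vertex to which the earlier instructions lead it. Its first unfinished instruction is \emph{pending}. In each turn, every functioning agent tries its pending instruction.
\begin{itemize}
\item $\Meet(e)$: the agent sends a pulse along $e$. The instruction is completed if an agent at the other end sends a pulse along $e$ in the same turn.
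\item $\Move(e)$: the agent attempts to cross $e$. The attempt is \emph{blocked} if the other end is occupied by an agent that does not attempt to move, or whose attempt is in turn blocked. All remaining attempts succeed; in particular, a full cycle can rotate.
\end{itemize}
An agent halts at the end of its list. We count it as a collision if two agents even attempt to enter the same vertex or to cross the same edge in one turn. So no tie-breaking mechanism is assumed.

\paragraph{Keyed schedules.}
To design the lists, we imagine one \emph{key} for every vertex. Keys exist only in the analysis. A \emph{configuration} is a placement together with a distribution of the keys among the agents, in which every agent holds the key of its own position. We say that an agent \emph{holds} a vertex if it holds its key. There are two kinds of \emph{actions}.
\begin{itemize}
\item In a \emph{handshake}, two agents on adjacent vertices redistribute their keys in any way that leaves each with its own position.
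\item In a \emph{convoy}, the members move as defined above. If the convoy is open, its head must hold the vertex that it enters. Each member that has a follower gives it the key of the vertex it leaves. It may add any other keys that it held before the action, except that of the vertex it enters.
\end{itemize}
A \emph{step} is a set of actions with disjoint sets of agents, and a \emph{keyed schedule} is a sequence of steps from an initial configuration. Its placements form a feasible schedule.

\begin{theorem}\label{thm:exec}
A keyed schedule with $T$ steps can be turned into \HBM{} lists such that, against every adversary, no collision occurs and all agents halt in the final placement within $4T+k$ turns. The visits to each vertex occur in the order of the keyed schedule. If all convoys have at most $\lambda$ members, the protocol has range $\lambda$.
\end{theorem}

\begin{proof}
Give step $i$ the \emph{slots} $4i-3,\dots,4i$. A handshake becomes a pair of \emph{partner} \Meet{} instructions in slot $4i-3$. In a convoy, each member and its follower get a pair of partner \Meet{} instructions. These pairs form a path or a cycle, so they fit into the first three slots with at most one instruction per agent and slot. The \Move{} instructions go into slot $4i$. Each agent lists its instructions in the order of their slots.

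A \emph{visit} is a maximal stay of an agent at a vertex in the keyed schedule. In a run, a visit has \emph{begun} if it is initial or the \Move{} into it is completed. It has \emph{ended} if the \Move{} out of it is completed. We prove by induction on the turns that no collision occurs and that each \Meet{} is completed together with its partner. Assume this up to the current time.

\begin{claim}\label{cl:chain}
If the \Move{} into the $j$th visit to $v$ is pending, where $j\ge2$, then the $(j-1)$st visit has begun. If this \Move{} is made by the head of an open convoy, then the $(j-1)$st visit has ended.
\end{claim}

\begin{proofclaim}
Let $b$ make the $(j-1)$st visit and $a$ the $j$th. Agent $b$ holds $v$ when its visit begins, and $a$ holds $v$ after the step in which its own visit begins. In between, the key changes hands at most once per step, always between agents with partner \Meet{} instructions in that step. The last of these instructions precedes the \Move{} of $a$, so it is completed. Then so is its partner, and so is everything earlier in the list of that partner. Following the key backwards, we find that the visit of $b$ has begun.

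If $a$ is a head, then $b$ left $v$ as the last member of an open convoy and still held $v$ after that step. So the same chain can be started after the \Move{} of $b$ out of $v$.
\end{proofclaim}

The claim also held at all earlier times. Hence the visits to each vertex have begun in the intended order, and all but the latest have ended. A pending \Move{} into $v$ belongs to the first visit that has not begun, so there is at most one. If $v$ is occupied at that moment, the occupant is making the preceding visit, and its \Move{} out of $v$ has the same slot or an earlier one. Two pending moves in opposite directions along an edge would thus have equal slots. This would be a swap in the keyed schedule. So the next turn has no collision.

Next, let $a$ at $u$ and $b$ at $v$ both have $\Meet(uv)$ pending, in slots $i\le i'$ respectively. The partner of the instruction of $a$ belongs to the current visit to $v$ or to an earlier one. It is unfinished, by the induction hypothesis. So it belongs to the current visit, and as $i\le i'$, it is the pending instruction of $b$. This completes the induction.

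For the makespan, consider a turn that is not faulty, and let $i$ be the smallest slot with an unfinished instruction. All unfinished instructions of slot $i$ are pending. If they are \Meet{} instructions, they come in partner pairs and are completed. If they are \Move{} instructions, any occupant of a destination also has a pending \Move{} of slot $i$, so none is blocked. Thus $4T$ such turns suffice.

Finally, by Claim~\ref{cl:chain}, a pending \Move{} can only be obstructed by the member ahead in the same convoy. Its outcome therefore depends only on agents within distance $\lambda$.
\end{proof}

\section{Delivering the Keys}

We now show that every feasible schedule can be made into a keyed schedule.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a feasible schedule of length $\ell$ for $n$ agents on an undirected graph $G$. In expected polynomial time one can compute \HBM{} lists such that, against every adversary, no collision occurs and all agents halt on their targets within $L+k$ turns, where
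\[
L=\begin{cases}
O(\ell\log^2\ell\,\log^5 n)&\text{for every }G,\\
O(\ell\log\ell\,\log^5 n)&\text{if $G$ has bounded degree},\\
O(\ell\log^6\ell)&\text{if $G$ is a subgraph of the square grid.}
\end{cases}
\]
The protocol is rigid and uses only edges that $\sigma$ uses. If the convoys of $\sigma$ have at most $\lambda$ members, it has range $\max\{3,\lambda\}$.
\end{theorem}

\paragraph{Sketch.}
Cut $\sigma$ in the middle and treat both halves recursively. After the first half, each agent holds a shallow tree of vertices behind it. For the second half, each agent needs a shallow tree ahead of it. The two forests may cross arbitrarily, and we must turn one into the other in nearly linear time, returning every agent to its place. We do so by collecting all keys of a region at one agent and then running another such collection backwards. We collect keys first on subdivided stars, then on trees, and then on all graphs of small radius.

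\paragraph{Three operations.}
We use the following properties of keyed schedules.
\begin{itemize}
\item \emph{Reversal.} A keyed schedule read backwards is a keyed schedule. A convoy becomes a convoy with the opposite order, in which the keys are handed back. The last member of an open convoy keeps the vertex it leaves, which is what it needs in order to lead the way back.
\item \emph{Parallel execution.} Keyed schedules of disjoint sets of agents can run simultaneously, since an action concerns only vertices held by its members.
\item \emph{Bundling.} A keyed schedule on a subgraph extends to further, unoccupied vertices. Tie the key of each new vertex to some old key, and let the two travel together.
\end{itemize}

An \emph{errand} is a keyed schedule that ends in the placement in which it starts and whose convoys have at most three members. Consider a subgraph $H$ such that the agents standing in $H$ together hold exactly $V(H)$. We say that $H$ is \emph{divided into territories} if the set held by each of these agents, its \emph{territory}, is connected in $H$. We say that $H$ is \emph{gathered at} an agent $x$ in $H$ if $x$ holds all of $H$ except the positions of the other agents.

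\subsection{Stars and Trees}

Let $Q_0,\dots,Q_p$ be paths of length at most $D$ that start at a vertex $c$ and are otherwise disjoint. Only $Q_0$ may have length zero. Let agent $y_i$ stand at the far end of $Q_i$. A distribution of keys is \emph{admissible} if $y_0$ holds $Q_0$ and an initial segment of every other $Q_i$, and $y_i$ holds the rest of $Q_i$. These agents may hold further keys in any way.

\begin{lemma}\label{lem:star}
Any two admissible distributions of the same set of keys among $y_0,\dots,y_p$ are connected by an errand of these agents with $O(D\log p+p)$ steps.
\end{lemma}

\begin{proof}
For $i\ge1$, let $w_i$ be the neighbor of $c$ on $Q_i$. Consider the configuration in which $y_0$ is at $c$, each other $y_i$ is at $w_i$ and holds nothing else, and $y_0$ holds the remaining keys. By reversal, it suffices to reach it from every admissible distribution.

First $y_0$ walks to $c$, and each other $y_i$ walks towards $c$ as far as its keys allow. Say that $y_i$ has \emph{arrived} if it is at $w_i$. If nobody has arrived, $y_0$ walks down $Q_1$ until it is next to $y_1$, and returns to $c$ with $y_1$ as its follower.

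Now suppose, after renumbering, that exactly $y_1,\dots,y_q$ have arrived, where $1\le q<p$. Put $q'=\min\{q,p-q\}$. We fetch $q'$ more agents as follows.
\begin{enumerate}
\item For $2\le i\le q'$, agent $y_0$ hands its part of $Q_{q+i}-c$ to $y_{i-1}$.
\item For $i=1,\dots,q'$ in turn, $y_{i-1}$ moves from $c$ to $w_{q+i}$, and $y_i$ follows from $w_i$ to $c$. Note that $y_i$ keeps the key of $w_i$.
\item In parallel, each $y_{i-1}$ walks down $Q_{q+i}$ until it is next to $y_{q+i}$, and returns to $w_{q+i}$ with $y_{q+i}$ as its follower.
\item For $i=q',\dots,1$ in turn, the convoy $y_i,y_{i-1},y_{q+i}$ moves to $w_i,c,w_{q+i}$, respectively.
\end{enumerate}
Now $y_0$ is at $c$ and $y_1,\dots,y_{q+q'}$ have arrived. This round takes $O(D+q')$ steps. There are $O(\log p)$ rounds, and their values of $q'$ sum to at most $p$. In the end, $y_0$ collects the keys in $p$ handshakes.
\end{proof}

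The case $p=1$ lets us change the agent at which a connected subgraph is gathered. Take a shortest path from the old agent to the new one, cut it at the occupied vertices, and apply the lemma to the pieces in order. The number of steps is linear in the length of the path.

\begin{lemma}\label{lem:tree}
Let $K$ be a tree of diameter at most $D$ and maximum degree at most $\Delta$, divided into $N$ territories. Then $K$ can be gathered at any of its agents by an errand with $O((D\log\Delta+\Delta)\log N)$ steps.
\end{lemma}

\begin{proof}
Let $N\ge2$. Choose a vertex $c$ such that each component of $K-c$ contains at most $N/2$ agents. Let $y_0$ hold $c$, and let $X$ be its territory. Let $K_1,\dots,K_p$ be the components of $K-c$ that contain an agent but do not contain $y_0$. Let $K_0$ be the rest of $K$. Each of $K_0,\dots,K_p$ is a tree with at most $N/2$ agents, and each territory other than $X$ lies within one of them.

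For $i\ge1$, choose an agent $y_i$ in $K_i$ whose territory is adjacent to $X$. For $i\ge0$, let $Q_i$ be the path from $c$ to $y_i$. The current distribution is admissible. Use Lemma~\ref{lem:star} to give $X\cap V(K_i)$ to $y_i$ for every $i\ge1$. This set is empty or is a subtree adjacent to the territory of $y_i$. So each of $K_0,\dots,K_p$ is now divided into territories.

Gather each $K_i$ at $y_i$, recursively and in parallel. The paths $Q_i$ contain no other agents, so the resulting distribution is again admissible. Use Lemma~\ref{lem:star} to gather $K$ at $y_0$, and then change to the desired agent. The recursion has depth $O(\log N)$, and each level takes $O(D\log\Delta+\Delta)$ steps.
\end{proof}

\subsection{Graphs of Small Radius}

Lemma~\ref{lem:tree} does not apply directly to a general graph. A spanning tree in which all territories are connected may have a much larger diameter than the graph. We merge territories in stages, and control the radii by the following result.

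\begin{fact}[Cluster aggregation; Busch et al.~{\cite[Theorem 5.2]{Busch23}}]\label{fact:ca}
Let a connected graph $H$ be partitioned into $N$ connected sets of diameter at most $\delta$, and let $P$ be a nonempty set of vertices, called portals. The sets can be assigned to portals so that the following holds. Every vertex $v$ is joined to its assigned portal, inside the union of the sets assigned to that portal, by a path of length at most $d_H(v,P)+O(\delta\log N)$. A randomized polynomial-time algorithm finds such an assignment with high probability.
\end{fact}

\begin{lemma}\label{lem:gather}
Let $H$ be a connected graph of radius at most $D$ and maximum degree at most $\Delta$, divided into $N$ territories of diameter at most $\delta$. Then $H$ can be gathered at any of its agents by an errand with
\[
O\big(((D+\delta\log^2N)\log\Delta+\Delta)\log^2N\big)
\]
steps.
\end{lemma}

\begin{proof}
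Let $N\ge2$. Order the vertices by their distance from a center of $H$, and take the shortest prefix that meets $\lceil N/2\rceil$ territories. The \emph{core} is the union of these territories. The prefix contains a shortest path from each of its vertices to the center, so the core has radius at most $D+\delta$.

Let the portals be the vertices outside the core that have a neighbor in it. Every vertex outside the core reaches a portal by a path of length at most $D$ that avoids the core. Apply Fact~\ref{fact:ca} to each component of $H$ minus the core. Counting the core as one group, we obtain a partition of $H$ into connected \emph{groups}. Each is a union of at most $\lceil N/2\rceil$ territories and has radius at most $D+O(\delta\log N)$. Each group other than the core is adjacent to the core.

Gather all groups, recursively and in parallel. The recursion has depth at most $\lceil\log N\rceil$, so every graph that occurs in it has radius at most $D^*=D+O(\delta\log^2N)$.

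It remains to merge the gathered groups. In each group, take a spanning tree of radius at most $D^*$, and partition it into subtrees that contain one agent each. By Lemma~\ref{lem:tree} and reversal, we can make these subtrees the territories, in all groups in parallel. Join the tree of every other group to the tree of the core by one edge. The result is a spanning tree of $H$ of diameter $O(D^*)$ that is divided into territories. Gather it by Lemma~\ref{lem:tree}. Each level of the recursion takes $O((D^*\log\Delta+\Delta)\log N)$ steps.
\end{proof}

\subsection{Exchanging Two Forests}

Fix a placement on a graph $H$. A \emph{rooted forest} is a spanning forest of $H$ in which every tree contains exactly one agent, whose position is the root. It describes the distribution in which each agent holds its own tree.

\begin{lemma}\label{lem:exchange}
Let $H$ carry $n$ agents and have maximum degree at most $\Delta\le2h$. Let $F$ and $F'$ be rooted forests of depth at most $h$. Then an errand with $O(h\log\Delta\,\log^5n)$ steps leads from $F$ to $F'$. If $H$ is a subgraph of the square grid, $O(h\log^5h)$ steps suffice.
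\end{lemma}

\begin{proof}
For $B\subseteq A$, let $U_B$ be the union of the $F'$-trees of the agents in $B$. Define $F_B$ by giving each non-root vertex its $F'$-parent if it lies in $U_B$, and its $F$-parent otherwise. A path that follows parents never leaves $U_B$ once it has entered it. So $F_B$ is a rooted forest of depth at most $2h$. We have $F_\emptyset=F$ and $F_A=F'$, and we enlarge $B$ in rounds.

Suppose that the current distribution is $F_B$. The \emph{footprint} of an agent $a\notin B$ is the union of the $F_B$-trees that meet the $F'$-tree of $a$. Inside it, every vertex is within distance $5h$ of $a$. Let $\Gamma$ be the graph on $A\setminus B$ in which two agents are adjacent if their footprints intersect.

We carve balls out of $\Gamma$. Pick a remaining vertex, and take the least $j$ such that, in the remaining graph, the ball of radius $j+1$ around it is at most twice as large as the ball of radius $j$. Then $j\le\log n$. Declare the smaller ball a \emph{cluster}, delete the larger one, and repeat until nothing remains. The clusters are pairwise non-adjacent and contain at least half of the vertices of $\Gamma$. Let $B'$ be $B$ together with all clusters.

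For a cluster $C$, let $R_C$ be the union of the footprints of its agents. The sets $R_C$ are pairwise disjoint. Each is connected, has radius $O(h\log n)$, and is a union of $F_B$-trees.

Suppose that a vertex $v$ has different holders in $F_B$ and $F_{B'}$. Then its $F_B$-path to the root meets $U_{B'\setminus B}$. The first vertex at which it does so lies in the $F'$-tree of an agent $a$ of some cluster $C$. The new holder of $v$ is $a$, and the old tree of $v$ lies in the footprint of $a$. Thus $v$ and both of its holders are in $R_C$.

Consequently, $F_B$ and $F_{B'}$ give the same holders outside the sets $R_C$. Both divide each $H[R_C]$ into territories of diameter at most $4h$. For all clusters in parallel, gather $H[R_C]$ from $F_B$, and then run backwards a gathering from $F_{B'}$ at the same agent. By Lemma~\ref{lem:gather}, this leads to $F_{B'}$ in $O(h\log\Delta\,\log^4n)$ steps. After $O(\log n)$ rounds we have $B=A$.

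On a grid, tile the plane with squares of side $10h$, and color them with four colors by the parities of their coordinates. Treat the colors one after another, restricting $\Gamma$ to the agents in squares of the current color. Footprints from different squares of one color are disjoint, so each round halves the number of remaining agents in every such square. A square contains $O(h^2)$ agents, and so does every $R_C$. Hence $\log n$ can be replaced by $O(\log h)$ throughout.
\end{proof}

\subsection{Assembling the Schedule}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a time interval $I=[i,j]$ of length $h=j-i\ge1$, let $H_I$ consist of the vertices occupied and the edges crossed in $\sigma$ during $I$. A vertex is entered at most once and left at most once per turn, so $H_I$ has maximum degree at most $2h$. We define two spanning forests of $H_I$.
\begin{itemize}
\item In $F^{\mathrm{in}}_I$, the parent of a vertex that is empty at time $i$ is the vertex from which it is first entered during $I$.
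\item In $F^{\mathrm{out}}_I$, the parent of a vertex that is empty at time $j$ is the vertex to which its last occupant during $I$ moves.
\end{itemize}
Passing to the parent strictly decreases the time of first occupation in the first forest, and strictly increases the time of last occupation in the second. So they are rooted forests of depth at most $h$ for $s_i$ and $s_j$, respectively. By induction on $h$, we construct a keyed schedule on $H_I$ from $(s_i,F^{\mathrm{in}}_I)$ to $(s_j,F^{\mathrm{out}}_I)$.

\textbf{Base Case:} If $h=1$, the head of each open convoy of $\sigma$ holds the vertex that it enters. So the convoys form one step. Afterwards, each vacated vertex is held by the agent that left it, as $F^{\mathrm{out}}_I$ requires.

\textbf{Induction Step:} Let $\mu=\lfloor(i+j)/2\rfloor$, $I_1=[i,\mu]$ and $I_2=[\mu,j]$. The parents in $F^{\mathrm{in}}_I$ are those of $F^{\mathrm{in}}_{I_1}$ on $H_{I_1}$, and those of $F^{\mathrm{in}}_{I_2}$ elsewhere. Bundle each vertex outside $H_{I_1}$ with its nearest $F^{\mathrm{in}}_{I_2}$-ancestor in $H_{I_1}$. This ancestor exists, since $H_{I_1}$ contains all positions at time $\mu$.

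The keyed schedule for $I_1$ then leads from $(s_i,F^{\mathrm{in}}_I)$ to $(s_\mu,F)$. Here $F$ has the parents of $F^{\mathrm{out}}_{I_1}$ on $H_{I_1}$ and those of $F^{\mathrm{in}}_{I_2}$ elsewhere. It is a rooted forest of $H_I$ of depth at most $h$. The same argument with time reversed extends the keyed schedule for $I_2$ to one from $(s_\mu,F')$ to $(s_j,F^{\mathrm{out}}_I)$, for a rooted forest $F'$ of $H_I$ of depth at most $h$. Between the two, insert the errand of Lemma~\ref{lem:exchange}.

\smallskip
Let $T$ be the number of steps obtained for $I=[0,\ell]$, and let $\Delta$ be the smaller of $2\ell$ and the maximum degree of $G$. The recursion has $O(\log\ell)$ levels, and the intervals on one level have total length at most $\ell$. Hence $T=O(\ell\log\ell\,\log\Delta\,\log^5n)$, and $T=O(\ell\log^6\ell)$ on subgraphs of the grid. Every convoy either belongs to $\sigma$ or has at most three members. Theorem~\ref{thm:exec} now gives the lists, with $L=4T$.

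All constructions take polynomial time. The only randomized one is Fact~\ref{fact:ca}, whose output can be checked and recomputed if necessary.
\end{proof}

If every agent of a large fleet fails at a constant rate, almost every turn is faulty, and the bound $L+k$ says little. The lists still perform well, because only a few agents take part in each action. The proof is a standard count of delay chains, of the kind used in~\cite{RS94}.

\begin{corollary}\label{cor:random}
Let the convoys of $\sigma$ have at most $\lambda$ members, where $\lambda\ge3$. Let each agent malfunction in each turn independently with probability at most $p<1$. For every $0<\varepsilon<1$, with probability at least $1-\varepsilon$ the lists of Theorem~\ref{thm:main} are completed within
\[
O\big((1-p)^{-\lambda}\,(L\log\lambda+\log(n/\varepsilon))\big)
\]
turns.
\end{corollary}

\begin{proof}
Give every idle agent an empty action in each of the $T=L/4$ steps. The \emph{predecessors} of an action are the at most $\lambda$ actions of its members in the previous step. Call an action \emph{finished} when its instructions are completed and its predecessors are finished.

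Once the predecessors are finished, each turn in which all members function completes the earliest unfinished slot of the action. For the \Move{} instructions this follows from Claim~\ref{cl:chain}. So four such turns finish the action.

Start at an action of the last step that finishes last, and repeatedly pass to a predecessor that finished last. This gives one of at most $n\lambda^T$ chains of $T$ actions. The makespan is at most the time needed to see four suitable turns for the first action of this chain, then four for the second, and so on. For a fixed chain, each turn is suitable with probability at least $q=(1-p)^\lambda$, whatever happened before. By the Chernoff bound, if $x\ge8T/q$, then $x$ turns fail to suffice with probability at most $e^{-qx/8}$. Take $x=\lceil8(T\ln\lambda+\ln(n/\varepsilon))/q\rceil$ and sum over the chains.
\end{proof}

\section{Conclusion}

On undirected graphs, agents that interact only with their neighbors can execute any feasible schedule under any number of delays. Giving up the counters costs at most a polylogarithmic factor on $\ell$ and nothing on $k$. For rigid protocols of constant range, a factor of order $\log\ell$ is unavoidable on some instances.

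We have not optimized the powers of the logarithm, and the construction would need substantial tuning for practical use. Three questions remain. Can the dependence on $n$ be removed on all graphs, as it can on grids? Can a protocol that is not rigid achieve $O(\ell+k)$ with constant range and no marks? Finally, what is possible on directed networks, where agents cannot retrace their steps?

\end{document}
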